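# The Value of Dynamic Control in Capacity-Constrained Service Systems with Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much can be gained by dynamically adjusting costly interventions that lower the probability that a customer returns to an $N$-server queue. Arrivals are Poisson, service times are exponential, and the time to return has an arbitrary distribution with finite mean. We assume that capacity binds in the fluid model and that the convex intervention cost has positive curvature at the fluid operating point. The regret of a policy is its long-run average cost in excess of the fluid optimum. Our main result is an explicit formula, in terms of the mean and characteristic function of the return time, that gives the minimum regret over all non-anticipating policies up to a factor $O(\sqrt{\log N})$. For gamma return times with shape $k$, and a class of related laws, the minimum regret is asymptotic to a constant times $N^{(2k+1)/(4k+3)}$, with the constant determined by a Brownian control problem. For exponential return times the exponent is $3/7$, whereas every stationary policy based only on the current number in system has regret of order at least $\sqrt N$.

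## 1. Introduction

We consider a multiserver queue in which each departing customer may return after a random delay. At a cost, the decision maker can lower the probability of that return. Chan, Huang and Sarhangian (2022) introduced this problem to study programs that prevent hospital readmissions. They analyzed its fluid approximation and found in simulations that responding to congestion can save a great deal. Guarantees for the stochastic system were left open, as was the case in which interventions are needed for stability.

The difficulty is that an intervention does nothing for the present queue. It removes an arrival that would have occurred later, by which time the congestion may have passed. When control acts at once, as in dynamic pricing, it lowers the cost of randomness in a system of size $N$ from order $N^{1/2}$ to order $N^{1/3}$ (Kim and Randhawa 2018). We ask how much of this gain survives the delay.

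We work in the regime where capacity binds, so that in the fluid optimum the system buys just enough intervention to remain stable. We assume throughout that the intervention cost has positive curvature at that point, which excludes linear costs. *Regret* means long-run average cost in excess of the fluid optimum. We obtain three results.

**A formula for every return-time distribution.** Let the return time $S$ have finite mean, and let $n$ be the total service capacity. Define $\rho_N>0$ by

$$
\rho_N^2=n\left(\mathbb ES+\frac1\pi\int_0^\infty\log\Big(|\mathbb Ee^{i\omega S}|^2+\frac{\rho_N\,\omega^2}{n}\Big)\frac{d\omega}{\omega^2}\right).
$$

The minimum regret lies between constant multiples of $\rho_N/\sqrt{\log N}$ and $\rho_N$ (Theorem 1). The constants depend on the law of $S$ only through an upper bound on its mean. The formula shows that the frequency of early returns does not determine the value of control. Laws with a positive density at zero can have regret exponent $3/7$, $5/11$, $7/15,\dots$, or $1/2$.

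**Exact asymptotics.** For gamma return times with shape $k$, and for related laws, the minimum regret is asymptotic to a constant times $N^{(2k+1)/(4k+3)}$ (Theorem 2). The constant is determined by an ergodic problem in which Brownian motion is controlled through a $(k+1)$-fold integral. Exponential return times, which Chan, Huang and Sarhangian assume, give $N^{3/7}$.

**The information that is needed.** With exponential return times, every stationary policy that depends only on the current number in system has regret of order at least $\sqrt N$ (Theorem 3). The upper bounds above are achieved by policies that use the history of that number. They never observe which customers are going to return.

Section 2 describes the model, and Sections 3–5 state the three results in turn. Section 6 discusses what remains open. All proofs are in the E-Companion.

### 1.1. Related Literature

Queues with delayed returns are known as Erlang-R models (Yom-Tov and Mandelbaum 2014). Our control problem is that of Chan, Huang and Sarhangian (2022), with general return times and a different load regime.

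The closest scaling results concern controls that act without delay. Besides Kim and Randhawa (2018), these include Balseiro, Ma and Zhang (2025), who relate the loss exponent to the curvature of the reward. Qu and Varma (2026) give matching bounds for state-dependent arrival control in a single-server queue.

The closest result with a delay is due to Stolyar and Wang (2022). For an inventory system with exponential lead times, they show that feedback makes the cost of smaller order than the square root of the demand rate. Their theorem gives no rate, and they treat other lead-time distributions by simulation.

Several of our tools come from control theory. The limits that transfer-function zeros place on quadratic tracking are classical (Kwakernaak and Sivan 1972, Qiu and Davison 1993). Proposition 1 is a version, for an arbitrary delay law, of a formula obtained for rational systems by Chen, Hara and Chen (2003). Feeding back the reconstructed noise is the idea behind the parametrization of Youla, Jabr and Bongiorno (1976). Cai, Rosenbaum and Tankov (2017) reduce tracking problems with instantaneous controls to ergodic Brownian problems.

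These results do not apply to the queue directly. Its congestion cost is piecewise linear, its control is bounded, and both idleness and noise depend on the policy.

## 2. Model Description

There are $N$ servers, each with exponential service rate $\mu$, and an unlimited waiting room. Put $n=\mu N$. New customers arrive according to a Poisson process $A$ with rate

$$\lambda=(1-\bar p)\,n .$$

The return probability is chosen in $[p_l,p_u]\subset(0,1)$, and $\bar p\in(p_l,p_u)$ is fixed as $N$ grows. Thus $\bar p$ is the constant return probability that loads the system critically.

Return times have law $g$ on $(0,\infty)$, with distribution function $G$, tail $\bar G=1-G$ and mean $m<\infty$. A hat denotes the Laplace transform. Let $X(t)$ count the customers in the system (*Needy*) and $Y(t)$ those whose return is pending (*Content*). Both start at zero.

To specify the available information, let $\Pi$ be an independent Poisson process of rate $n$ whose points carry independent marks $(i,q,\sigma)$. Here $i$ is uniform on $\{1,\dots,N\}$, $q$ is uniform on $[0,1]$, and $\sigma$ has law $g$. A point at time $t$ is a departure if $i\le X(t-)$. If also $q\le p(t)$, the customer returns at time $t+\sigma$.

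The $\sigma$-field $\mathcal F_t$ records $A$ and $\Pi$ up to time $t$, except that each mark $\sigma$ is revealed only when it expires. A *policy* is an $\mathcal F_t$-predictable process $p(t)\in[p_l,p_u]$. This includes all policies based on the history of $(X,Y)$.

Each waiting customer costs $h>0$ per unit time, and each return costs $r\ge 0$. A departure with return probability $p$ costs $C(p)$. The cost of a policy is the upper limit, as $T\to\infty$, of its expected cost on $[0,T]$ divided by $T$.

**Assumption 1.** *The function $C$ is continuous, convex, nonnegative and decreasing. It is twice differentiable at $\bar p$, with $C''(\bar p)>0$.*

### 2.1. The Fluid Bound

In the fluid model, a constant return probability $p\le\bar p$ has equilibrium cost $J(p)=\lambda(rp+C(p))/(1-p)$. Larger values of $p$ are unstable. Capacity binds when $J'(\bar p)<0$, which is the following condition.

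**Assumption 2.** $\;b:=-\mu\,[(1-\bar p)C'(\bar p)+C(\bar p)+r]>0$.

The number $b$ is the shadow price of a server. If servers have a positive cost and their number is optimized in the fluid model, then at an interior optimum $b$ equals that cost.

Chan, Huang and Sarhangian assume instead that $p_u<\bar p$. In that case their constant equilibrium policy makes $X$ distributed, in steady state, as an underloaded $M/M/N$ queue. Its long-run cost then exceeds the fluid optimum by an amount exponentially small in $N$.

The *regret* $\mathcal R$ of a policy is its cost minus $J(\bar p)$, and $\mathcal R_N^*$ is the infimum over policies. Write

$$x=X-N,\qquad I=x^-,\qquad Z=N-I,\qquad \ell(x)=hx^++bx^-,$$

$$B(p)=C(p)-C(\bar p)-C'(\bar p)(p-\bar p),\qquad \langle \Xi\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,\Xi(t)\,dt .$$

By Assumption 1, $B(p)\asymp(p-\bar p)^2$, where $\asymp$ means equality up to positive constant factors.

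**Lemma 1.** *For every policy, $\mathcal R=\langle \ell(x)+\mu Z\,B(p)\rangle$.*

The decision maker must therefore keep $X$ close to $N$ while keeping $p$ close to $\bar p$. Assumptions 1 and 2 are in force for the rest of the paper.

## 3. Long-Run Average Control with General Return Times

### 3.1. An Associated Deterministic Problem

Suppose one extra customer arrives at time zero, and we respond by preventing returns at rate $\psi(t)$. The excess that remains at time $t$ is $f(t)=1-(G*\psi)(t)$. For $\epsilon>0$, define

$$\Lambda(\epsilon)=\inf\big\{\|f\|_2^2+\epsilon\|\psi\|_2^2:\ f,\psi\in L^2(\mathbb R_+),\ f=1-G*\psi\big\}.\tag{1}$$

**Proposition 1.** *We have*

$$\Lambda(\epsilon)=m+\frac1\pi\int_0^\infty\log\big(|\hat g(i\omega)|^2+\epsilon\omega^2\big)\frac{d\omega}{\omega^2}.\tag{2}$$

*The infimum is attained by a function $\psi$ with $|\hat\psi(i\omega)|^{-2}=|\hat g(i\omega)|^2+\epsilon\omega^2$. Moreover, $\sqrt\epsilon\le\Lambda(\epsilon)\le m+\sqrt\epsilon$.*

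By (1), $\Lambda$ is concave and nonnegative, so $\Lambda(\epsilon)/\epsilon^2$ is strictly decreasing. Hence the equation

$$\rho_N^2=n\,\Lambda(\rho_N/n)\tag{3}$$

has a unique positive root. Proposition 1 gives $n^{1/3}\le\rho_N\le\sqrt{2mn}+(4n)^{1/3}$.

### 3.2. The Minimum Regret

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\bar m<\infty$. There are positive constants $c,K,N_0$ such that, for all $N\ge N_0$ and every return-time law with mean at most $\bar m$,*

$$c\,\frac{\rho_N}{\sqrt{\log N}}\ \le\ \mathcal R_N^*\ \le\ K\rho_N .$$

*The upper bound is achieved by a policy that observes only the path of $X$. The lower bound remains valid if each return time is revealed at departure.*

The policy reconstructs the noise from the path of $X$ and answers each increment with the minimizer of (1). One auxiliary variable stores requests that exceed the available range of $p$, and another corrects for idleness. For the lower bound, we show that under any policy the covariance between present congestion and past arrivals is almost feasible for (1).

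A simpler bound removes the logarithm in many cases.

**Proposition 2.** *There is $c>0$, independent of $g$, such that for $1/\lambda\le\tau\le1$,*

$$\mathcal R_N^*\ge c\min\Big\{\sqrt{n\tau},\ \frac1{\tau G(\tau)^2}\Big\}.$$

This bound also explains the exponent $3/7$. Noise of size $\sqrt{n\tau}$ accumulates in time $\tau$. Cancelling it within that time costs about $1/(\tau G(\tau)^2)$ per unit time, because only a fraction $G(\tau)$ of the interventions act soon enough. When $G(\tau)\asymp\tau$, the two terms balance at $\tau\asymp n^{-1/7}$.

### 3.3. Illustrative Examples

Recall that $\hat g$ is *outer* if $\log|\hat g|$ on the right half-plane is the Poisson integral of its boundary values.

**Corollary 1.**

1. *If $\hat g$ is outer and $|\hat g(i\omega)|\asymp(1+|\omega|)^{-k}$ with $k>0$, then $\mathcal R_N^*\asymp N^{(2k+1)/(4k+3)}$.*
2. *For exponential return times, $\mathcal R_N^*\asymp\max\{N^{1/3},\,m^{2/7}N^{3/7}\}$, uniformly in $m\le\bar m$.*
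3. *Let the return time be a unit exponential variable plus an independent Binomial$(j,\frac12)$ variable, with $j\ge3$. Then $\mathcal R_N^*=N^{(2j-1)/(4j-1)+o(1)}$.*
4. *If $\hat g$ has a zero with positive real part, then $\mathcal R_N^*=N^{1/2+o(1)}$.*

Part 1, with $k=1$, covers the truncated exponential law in the case study of Chan, Huang and Sarhangian. Part 2 shows that the delay starts to matter when its mean exceeds $N^{-1/3}$.

The laws in part 3 have outer transforms and a positive density at zero, just as the exponential law does. Their regret is larger because there are frequencies at which interventions have almost no effect.

## 4. Exact Asymptotics

Call $g$ *regular of order $k>0$ with rate $\nu>0$* if, for some $\beta\in L^1(\mathbb R_+)$,

$$\frac1{\hat g(z)}=(1+z/\nu)^k\,\big(1+\hat\beta(z)\big),\qquad \operatorname{Re}z\ge0 .\tag{4}$$

Gamma laws are regular, with $\beta=0$. By partial fractions, so is every phase-type law whose transform has no zero in the closed right half-plane.

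Let $W$ be a standard Brownian motion, and put $\iota(t)=t^k/\Gamma(k+1)$. Define

$$\kappa_k=\inf\ \langle\ell(\xi)+u^2\rangle,\qquad \xi(t)=x_0+W(t)+\int_0^t\iota(t-s)\,u(s)\,ds .\tag{5}$$

The infimum is over $x_0\in\mathbb R$ and controls $u$ adapted to $W$. The constant $\kappa_k$ depends only on $k$, $h$ and $b$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $g$ be regular of order $k$ with rate $\nu$. Then $0<\kappa_k<\infty$ and, as $N\to\infty$,*

$$\mathcal R_N^*\sim\kappa_k\left(\frac{C''(\bar p)}{\nu^{2k}}\right)^{\frac1{4k+3}}(2\mu N)^{\frac{2k+1}{4k+3}} .$$

*The same asymptotics hold for the infimum over policies that observe only the path of $X$.*

For exponential return times with rate $\nu$, the optimal cost is therefore

$$J(\bar p)+\kappa_1\,\big(C''(\bar p)/\nu^2\big)^{1/7}\,(2\mu N)^{3/7}+o(N^{3/7}).$$

## 5. The Role of the Content State

In this section return times are exponential with a fixed rate $\nu$. The Markov policies of Chan, Huang and Sarhangian then suffice.

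**Proposition 3.** *The infimum of the regret over stationary policies $p(X,Y)$ equals $\mathcal R_N^*$.*

The second coordinate cannot be dropped.

**Theorem 3.** *Let return times be exponential. Under any stationary policy $p(X)$ for which $(X,Y)$ is positive recurrent, the stationary law satisfies*

$$\max_i\mathbb P(X=i)\le2\sqrt{(\mu+\nu)/\lambda}.$$

*Consequently, under Assumptions 1 and 2 there is $c>0$ such that, for large $N$, every stationary policy $p(X)$ has regret at least $c\sqrt N$.*

The theorem covers constant policies and the benchmark that intervenes fully whenever there is a queue. It also covers any protocol triggered by current occupancy alone, however many levels it has. By Theorem 2, the history of $X$ is asymptotically as valuable as observing $Y$.

## 6. Discussion and Future Work

When capacity binds and the intervention cost has positive curvature, equation (3) determines the growth exponent of the minimum regret for every return-time law with finite mean.

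Several questions remain. We do not know whether the factor $\sqrt{\log N}$ in Theorem 1 is needed for some laws. We have no closed form for $\kappa_k$, and the policies that achieve Theorem 2 are built from nearly optimal controls for (5). We have not analyzed linear intervention costs, transient costs, or the performance of the bias-optimal fluid policy.

---

# E-Companion: Proofs

## EC.1. Preliminaries

Constants $c,K>0$ may change from line to line and do not depend on $N$. Kernels and queueing processes are set to zero at negative times. For a process $\Xi$, put $\|\Xi\|_*=\langle\Xi^2\rangle^{1/2}$. Convolution with $g$ does not increase this seminorm.

Let $\tilde\Pi$ be the compensated measure of $\Pi$, in the larger filtration that reveals each mark immediately. For a point at time $s$, let $1_D=1\{i\le X(s-)\}$ and $1_R=1_D\,1\{q\le p(s)\}$. Define the noise

$$M(t)=A(t)-\lambda t-\int1\{s\le t\}\,1_D\,d\tilde\Pi+\int1\{s+\sigma\le t\}\,1_R\,d\tilde\Pi .$$

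Then

$$x(t)=-N+M(t)+\int_0^t\big[\lambda-\mu Z+g*(\mu Zp)\big]\,ds .\tag{E1}$$

In particular, $M$ can be computed from the path of $X$ and the past decisions.

Put $U=\mu Z(p-\bar p)$ and $w=n(p-\bar p)$. The integrand in (E1) has the two forms

$$\mu I-\mu\bar p\,g*I+g*U-n\bar p\,\bar G\;=\;d+g*w,\qquad d:=\mu I-g*(\mu Ip)-n\bar p\,\bar G .\tag{E2}$$

The first form gives, for $t'\ge t$,

$$x(t')=P_{t,t'}+M(t')-M(t)+\int_t^{t'}\Big\{\mu I(s)\big[1-\bar pG(t'-s)\big]+G(t'-s)\,U(s)\Big\}ds,\tag{E3}$$

where $P_{t,t'}$ is $\mathcal F_t$-measurable.

Since $\Pi$ is independent of $A$, it remains Poisson when the whole path of $A$ is revealed at time zero. Hence

$$\mathbb E[M(t)\mid A]=A(t)-\lambda t.\tag{E4}$$

Let $\phi$ be deterministic, with compact support. Then $\int\phi\,dM$ is a sum of three compensated Poisson integrals, with integrands $\phi(s)$, $-\phi(s)1_D$ and $\phi(s+\sigma)1_R$. Each has jumps at most $\|\phi\|_\infty$ and predictable quadratic variation at most $n\|\phi\|_2^2$. The isometry and Bernstein's inequality for martingales give

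$$\Big\|\int\phi\,dM\Big\|_{L^2}\le3\sqrt n\,\|\phi\|_2,\qquad\Big\|\int\phi\,dM\Big\|_{L^8}\le K\big(\sqrt n\,\|\phi\|_2+\|\phi\|_\infty\big).\tag{E5}$$

We write $(\phi*dM)(t)=\int\phi(t-s)\,dM(s)$.

## EC.2. Proofs of Lemmas and Propositions

**Proof of Lemma 1.** If $\langle x^+\rangle=\infty$, both sides are infinite. Otherwise $\mathbb EX(t)$ is Lipschitz with bounded time averages, so $\mathbb EX(T)=o(T)$. Also $\mathbb EY(T)\le nm$. Since

$$\mathbb E[X(T)+Y(T)]=\lambda T-\mathbb E\int_0^T\mu Z(1-p)\,dt,$$

we obtain

$$\frac1T\,\mathbb E\int_0^T\mu Z(1-p)\,dt\to\lambda,\qquad\text{that is,}\qquad\frac1T\,\mathbb E\int_0^T\big[U+\mu(1-\bar p)I\big]dt\to0.\tag{E6}$$

Because $\mathbb EY(T)$ is bounded, the cost equals $\langle hx^++\mu Z(C(p)+rp)\rangle$. With $\theta=-C'(\bar p)-r$, we have the identity

$$C(p)+rp=B(p)-b/\mu+\theta(1-p).$$

By (E6), the cost is therefore $\langle\ell(x)+\mu ZB(p)\rangle-bN+\theta\lambda$. The same identity at $p=\bar p$ gives $J(\bar p)=-bN+\theta\lambda$. ∎

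Since $B(p)\ge c(p-\bar p)^2$, Lemma 1 implies

$$\langle|x|\rangle\le K\mathcal R,\qquad\|U\|_*^2\le Kn\mathcal R.\tag{E7}$$

**Proof of Proposition 1.** We use the Hardy spaces of the right half-plane, normalized so that the Laplace transform is an isometry from $L^2(\mathbb R_+)$ onto $H^2$.

Put $P(\omega)=|\hat g(i\omega)|^2+\epsilon\omega^2$. This function is positive and comparable to $1+\omega^2$. For independent return times $S$ and $S'$,

$$\int_0^\infty(1-|\hat g(i\omega)|^2)\,\omega^{-2}d\omega=\frac\pi2\,\mathbb E|S-S'|<\infty,$$

so the integral in (2) converges absolutely. Define the outer function

$$D(z)=\exp\Big(\frac1\pi\int_0^\infty\frac{z}{z^2+\omega^2}\log P(\omega)\,d\omega\Big).$$

It satisfies $|D(i\omega)|^2=P(\omega)$ and $|D(z)|\asymp|1+z|$. Let $\Theta=\hat g/D\in H^\infty$. By dominated convergence, $(1-\Theta(\alpha))/\alpha$ tends to the right side of (2) as $\alpha\downarrow0$.

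On the imaginary axis, $|1-\Theta|^2+\epsilon\omega^2/|D|^2=2\operatorname{Re}(1-\Theta)$. Poisson's formula therefore gives

$$\Big\|\frac{1-\Theta}{z+\alpha}\Big\|_{H^2}^2+\epsilon\,\Big\|\frac z{(z+\alpha)D}\Big\|_{H^2}^2=\frac{1-\Theta(\alpha)}\alpha .$$

Let $\alpha\downarrow0$. By monotone convergence, the pair $\hat f=(1-\Theta)/z$, $\hat\psi=1/D$ is feasible for (1) and has the value (2).

Any other feasible pair differs from this one by a pair with transforms $(-\hat gQ,\,zQ)$, both in $H^2$. Since $1=\hat g+z\hat{\bar G}$ and $|\hat{\bar G}|\le m$, we have $Q\in H^2$, and hence $DQ\in H^2$. On the imaginary axis, the cross term in the objective has integrand

$$-\overline{\hat f}\,\hat gQ+\epsilon\,\overline{\hat\psi}\,zQ=\frac Qz\Big(\hat g-\frac P{\overline D}\Big)=-(DQ)\,\hat f .$$

This is a product of two $H^2$ functions, so its integral vanishes. The pair is therefore optimal.

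The upper bound on $\Lambda$ follows from $|\hat g|\le1$. For the lower bound, note that $1=f(0)^2\le2\|f\|_2\|f'\|_2\le2\|f\|_2\|\psi\|_2$. ∎

**Proof of Proposition 2.** Condition (E3), with $t'=t+\tau$, on $\zeta=A(t+\tau)-A(t)-\lambda\tau$. The first term has a constant conditional mean. By (E4), the increment of $M$ has conditional mean $\zeta$. Since $\lambda\tau\ge1$, we have $\inf_a\mathbb E|\zeta-a|\ge c\sqrt{n\tau}$. Averaging over $t$ and using (E7),

$$c\sqrt{n\tau}\le(1+\mu\tau)\langle|x|\rangle+\tau G(\tau)\|U\|_*\le K\mathcal R+K\tau G(\tau)\sqrt{n\mathcal R}.$$

One of the last two terms is at least half the left side, which proves the claim. ∎

**Proof of Proposition 3.** Take a policy with finite regret. Its mean occupation measures of $(X,Y,p)$ are tight. Choose a limit point, with state marginal $\pi$, and let $p(i,j)$ be the conditional mean of the action in state $(i,j)$.

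The transition rates are affine in the action. Dynkin's formula for finitely supported functions therefore shows that $\pi$ solves the balance equations of the stationary policy $p(\cdot,\cdot)$. That chain is irreducible and non-explosive, so $\pi$ is its stationary law.

Its law at any time, starting empty, is at most $\pi/\pi(0,0)$. By Lemma 1 and dominated convergence, its regret is $\mathbb E_\pi[\ell(x)+\mu ZB(p)]$. By the inequalities of Jensen and Fatou, this is at most the original regret. ∎

## EC.3. Proof of Theorem 1

In this section, constants depend on $g$ only through $\bar m$. We write $\rho=\rho_N$.

### EC.3.1. A Family of Policies

Let $\operatorname{sat}$ denote truncation to $[-1,1]$. The policies have five parameters:

- a number $0<\delta\le\min(\bar p-p_l,\,p_u-\bar p)$;
- a kernel $\psi\in L^2(\mathbb R_+)$;
- a rate $v>0$;
- a finite signed measure $\psi_2$ on $\mathbb R_+$;
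- a bounded process $w_0$ that is a Lipschitz function of the past of $M$.

Define processes $y$ and $e$, and the policy, by

$$
\begin{aligned}
&y'=d-a,\qquad a=v\operatorname{sat}(y),\qquad y(0)=-N,\\
&w^\circ=-\psi*dM+w_0-\psi_2*a,\\
&e'=w^\circ-w,\qquad w=\delta n\operatorname{sat}(e),\qquad e(0)=0,\qquad p=\bar p+w/n .
\end{aligned}\tag{E8}
$$

Given the path of $X$, (E1) and (E8) form a Volterra system with Lipschitz coefficients and locally integrable kernels. It has a unique non-anticipating solution. Thus $p$ is a continuous policy that observes only $X$.

Substituting into (E1) and (E2) gives $x=y+\xi$, where

$$\xi=(1-G*\psi)*dM+(1-G*\psi_2)*a+G*w_0-g*e .\tag{E9}$$

**Lemma EC.1.** *Suppose that $|w_0-\psi_2*a|\le\delta n/2$ and that, for some $L\in[1,n]$,*

$$\|\psi\|_2^2\le K_0L,\qquad\|\hat\psi\|_\infty^2\le K_0\,n/L .$$

*Then, with $K$ depending only on $K_0,\delta,\mu,p_u$:*

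1. $\|w\|_*\le\|w^\circ\|_*$;
2. $\|e\|_*\le K$;
3. $\langle|y|\rangle\le1+K\|\xi\|_*^2/v$.

*Proof.* (1) The process $\delta n\int_0^{e(t)}\operatorname{sat}(s)\,ds$ is nonnegative, starts at zero, and has derivative $w(w^\circ-w)$. Hence $\int_0^Tw^2\le\int_0^Tww^\circ$. Apply the Cauchy–Schwarz inequality.

(2) Let $V(t)=\int_0^t(\psi*dM)\,ds$. An increment of $V$ over an interval of length $u$ equals $\int\phi\,dM$, where

$$\|\phi\|_2\le\min\big(u\|\psi\|_2,\ \sqrt u\,\|\hat\psi\|_\infty\big),\qquad\|\phi\|_\infty\le\sqrt u\,\|\psi\|_2 .$$

By (E5), its $L^8$ norm is at most $K\Sigma(u)$, where

$$\Sigma(u)=\min\big(u\sqrt{nL},\ n\sqrt{u/L}\big)+\sqrt{uL}.$$

For $u\ge1/n$, the last term is at most the minimum that precedes it.

Fix $t$, and put $V^*(u)=\sup_{t-u\le s\le t}|V(t)-V(s)|$. The process $V$ is continuous and $\Sigma(u)/\sqrt u$ is nondecreasing. Dyadic chaining therefore gives

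$$\|V^*(u)\|_{L^8}\le K\sum_{j\ge0}2^{j/8}\,\Sigma(2^{-j}u)\le K\Sigma(u).$$

Let $u_j=2^j/n$. Considering the last time before $t$ at which $|e|\le1$, we find

$$|e(t)|\le1+\sup_{s\le t}\Big(|V(t)-V(s)|-\frac{\delta n}2(t-s)\Big)\le1+V^*(u_0)+\sum_{j\ge1}\Big(V^*(u_j)-\frac{\delta nu_j}4\Big)^+ .$$

Here $\|V^*(u_0)\|_{L^2}\le K$. Since $(s-s')^+\le s^4/s'^3$ for $s,s'>0$, the $j$th summand has $L^2$ norm at most

$$K\,\frac{\Sigma(u_j)^4}{(nu_j)^3}\le K\min\Big(\frac{u_jL^2}n,\ \frac n{u_jL^2}\Big).$$

These bounds sum to at most a constant, uniformly in $t$.

(3) Write $d=\mu I-d_0$, where $d_0=g*(\mu Ip)+n\bar p\bar G\ge0$. Then

$$(y^2/2)'+ya=y^+(\mu I-d_0)+y^-(d_0-\mu I).$$

Since $I=(y+\xi)^-$, we have $y^+I\le\xi^2/4$ and $|I-y^-|\le|\xi|$. With norms taken in $L^2[0,T]$, it follows that

$$\int_0^Ty^-(d_0-\mu I)\,dt\le-\mu(1-p_u)\|y^-\|^2+\|y^-\|\big(2\mu\|\xi\|+n\sqrt m\big)\le K\big(\|\xi\|^2+n^2m\big).$$

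Finally, $ya\ge v(|y|-1)$. Integrate, take expectations, divide by $T$, and let $T\to\infty$. ∎

### EC.3.2. The Upper Bound

Let $(f,\psi)$ minimize (1) for $\epsilon=\rho/n$. By (3), $\|f\|_2^2\le\rho^2/n$ and $\|\psi\|_2^2\le\rho$. Since $|\hat g(i\omega)|\ge1-m|\omega|$, Proposition 1 also gives $\|\hat\psi\|_\infty^2\le K/\epsilon=Kn/\rho$.

Use (E8) with $v=\rho$, $w_0=0$, and $\psi_2$ the unit mass at zero. For large $N$, Lemma EC.1 applies with $L=\rho$. By (E5) and (E9),

$$\|\xi\|_*\le3\rho+m\rho+K,\qquad\|w\|_*\le3\sqrt{n\rho}+\rho .$$

Hence $\langle|y|\rangle\le K\rho$. Lemma 1 now gives

$$\mathcal R\le K\big(\|\xi\|_*+\langle|y|\rangle+\|w\|_*^2/n\big)\le K\rho .$$

### EC.3.3. The Lower Bound

Take any policy with finite regret $\mathcal R$. It may observe the marks $\sigma$ immediately, since (E1), (E2) and (E4)–(E7) remain valid in that case. Put

$$\Delta=n^{-2/3},\qquad H=n,\qquad\zeta(t)=\frac{A(t+\Delta)-A(t)-\lambda\Delta}{\lambda\Delta}.$$

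For $\Xi\in\{x,I,U\}$, define the response function

$$\mathsf r_\Xi(s)=\frac1T\int_0^T\mathbb E\big[\Xi(t+s)\,\zeta(t)\big]\,dt .$$

It vanishes for $s\le0$. In this subsection $\|\cdot\|$ is the norm of $L^2[0,H]$, and $T$ is taken large after $N$ and the policy are fixed.

*Step 1: The responses are small.* Let $\phi$ be supported on $[0,H]$ with $\|\phi\|=1$, and put $\zeta_\phi(t)=\int\phi(s)\zeta(t-s)\,ds$. For fixed $N$, the expectations that define $\mathsf r_\Xi(s)$ are bounded uniformly in $t$ and $s\le H$. To see this, subtract $\Xi(t)$, which is independent of $\zeta(t)$. Hence, uniformly in $\phi$,

$$\int\phi\,\mathsf r_\Xi\,ds=\frac1T\int_H^T\mathbb E\big[\Xi(t)\,\zeta_\phi(t)\big]\,dt+O(1/T).$$

The variable $\lambda\zeta_\phi(t)$ is a compensated integral of the arrivals after time $t-H$. Its integrand has $L^2$ norm at most $1$ and supremum at most $\Delta^{-1/2}=n^{1/3}$. Bernstein's inequality gives

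$$\|\zeta_\phi(t)\|_{L^4}\le K/\sqrt n,\qquad\mathbb P\Big(|\zeta_\phi(t)|>K\sqrt{(\log n)/n}\Big)\le n^{-12}.$$

For $\Xi=U$, apply the Cauchy–Schwarz inequality. For $\Xi\in\{x,I\}$, replace $\Xi(t)$ by $\Xi(t)-\Xi(t-H)$, which leaves the expectation unchanged. This difference is at most $|x(t)|+|x(t-H)|$ in absolute value. By (E1), its $L^2$ norm is at most $KnH$. By Hölder's inequality, the exceptional event thus contributes at most $Kn^{-3/2}$.

Using (E7), we conclude that for large $T$,

$$\|\mathsf r_x\|+\|\mathsf r_I\|\le K\mathcal R\sqrt{(\log n)/n}+1/n,\qquad\|\mathsf r_U\|\le K\sqrt{\mathcal R}+1/n.\tag{E10}$$

*Step 2: The responses are almost feasible for (1).* By (E4), $\mathbb E[M(t+s)\zeta(t)]=\min(1,s/\Delta)$. Put

$$f(s)=\mathsf r_x(s)+(1-s/\Delta)^+,\qquad\psi=-\mathsf r_U,\qquad\eta=\mu(\mathsf r_I-\bar p\,g*\mathsf r_I).$$

Then (E1) and (E2) give $f(0)=1$ and $f'=-g*\psi+\eta$.

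Let $\chi(s)=(1-s/H)^+$. We have $(\chi f)'=-g*(\chi\psi)+\tilde\eta$, where

$$\tilde\eta=\chi\eta+\chi'f+\big[g*(\chi\psi)-\chi\,(g*\psi)\big].$$

The difference $\chi(s-\sigma)-\chi(s)$ is at most $\sigma/H$ and vanishes when $s-\sigma\ge H$. Therefore

$$\|\tilde\eta\|_2\le\|\eta\|+\|f\|/H+m\|\psi\|/H .$$

Since $(\bar G*\tilde\eta)'=\tilde\eta-g*\tilde\eta$, the pair $(\chi f-\bar G*\tilde\eta,\ \chi\psi-\tilde\eta)$ is feasible for (1).

*Step 3: Conclusion.* Insert this pair into (1) with $\epsilon=\rho/n$. Using (3) and $1/H\le\sqrt\epsilon\le1$,

$$\rho/\sqrt n=\sqrt{\Lambda(\epsilon)}\le K\big(\|f\|+\|\eta\|+\sqrt\epsilon\,\|\psi\|\big).$$

By (E10), this yields

$$\rho\le K\big(\mathcal R\sqrt{\log n}+n^{1/6}+\sqrt{\rho\mathcal R}\big).$$

Since $\rho\ge n^{1/3}$, we obtain $\rho\le K\mathcal R\sqrt{\log n}$ for large $N$. ∎

**Proof of Corollary 1.** Suppose $\hat g$ is outer. Divide the Poisson formula for $\log\hat g(z)$ by $z$, and let $z\downarrow0$. This gives $m=-\frac1\pi\int_0^\infty\omega^{-2}\log|\hat g(i\omega)|^2d\omega$. Hence

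$$\Lambda(\epsilon)=\frac1\pi\int_0^\infty\log\Big(1+\frac{\epsilon\omega^2}{|\hat g(i\omega)|^2}\Big)\frac{d\omega}{\omega^2}.\tag{E11}$$

(1) By (E11), $\Lambda(\epsilon)\asymp\epsilon^{1/(2k+2)}$ for small $\epsilon$, so $\rho_N\asymp n^{(2k+1)/(4k+3)}$. Since $\hat g$ is outer, $\hat g(z)\asymp(1+z)^{-k}$ for real $z>0$. Thus $G(\tau)\le\exp(1)\,\hat g(1/\tau)\le K\tau^k$. Proposition 2 with $\tau=n^{-1/(4k+3)}$ gives the matching lower bound.

(2) In the proof of Proposition 1,

$$D(z)=\frac{1+\Lambda z+m\sqrt\epsilon\,z^2}{1+mz},\qquad\Lambda=\Lambda(\epsilon)=\sqrt{\epsilon+2m\sqrt\epsilon}.$$

So $\rho_N\asymp\max(n^{1/3},m^{2/7}n^{3/7})$. For the lower bound, use Proposition 2 with $G(\tau)\le\min(1,\tau/m)$ and $\tau$ a small fixed multiple of $\rho_N^2/n$.

(3) Here $\hat g(z)=(1+z)^{-1}\big((1+e^{-z})/2\big)^j$. It is outer because each factor has positive real part. On the imaginary axis, $|\hat g|^2=\cos^{2j}(\omega/2)/(1+\omega^2)$.

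The integral of $\log(1+s/\cos^{2j}(\omega/2))$ over one period is at most $Ks^{1/(2j)}$, and is of this order for $s\le1$. The $l$th period therefore contributes at most $Kl^{-2}(\epsilon l^4)^{1/(2j)}$ to (E11), and each fixed period contributes at least $c\epsilon^{1/(2j)}$. The bounds are summable for $j\ge3$. Hence $\Lambda(\epsilon)\asymp\epsilon^{1/(2j)}$, and Theorem 1 applies.

(4) If $\hat g(z_0)=0$, then every feasible $f$ has $\hat f(z_0)=1/z_0$. Thus $\Lambda(\epsilon)\ge2\operatorname{Re}z_0/|z_0|^2$, and $\rho_N\asymp\sqrt n$. ∎

## EC.4. Proof of Theorem 2

By (4), the measure $g+g*\beta$ is a gamma law, so $g$ has a density. Karamata's Tauberian theorem gives $G(t)\sim(\nu t)^k/\Gamma(k+1)$ as $t\downarrow0$. The product $\hat g\,(1+\hat\beta)$ is outer, so $\hat g$ is outer, and Corollary 1(1) applies.

Define the space, time and control scales by

$$L^{4k+3}=(2n)^{2k+1}\,\frac{C''(\bar p)}{\nu^{2k}},\qquad\tau=\frac{L^2}{2n},\qquad w_*=\frac L{\tau(\nu\tau)^k}.$$

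Then $\tau\to0$, $n\tau\to\infty$, $L\ll w_*\ll n$, and

$$\tfrac12C''(\bar p)\,w_*^2/n=L .\tag{E12}$$

By Corollary 1, $\mathcal R_N^*\asymp L$. It remains to prove that $\mathcal R_N^*/L\to\kappa_k$.

### EC.4.1. The Noise on the Short Time Scale

Put $W_N^t(s)=(M(t+\tau s)-M(t))/L$. A *cylinder function* is a bounded Lipschitz function of finitely many coordinates of a path.

**Lemma EC.2.** *Consider policies with $\langle I/N+|p-\bar p|\rangle\to0$. If $\Upsilon$ is a cylinder function of coordinates $s\ge0$, then*

$$\big\langle\,\big|\mathbb E[\Upsilon(W_N^t)\mid\mathcal F_t]-\mathbb E\Upsilon(W)\big|\,\big\rangle\to0 .$$

*Proof.* In the definition of $M$, replace $1_D$ by $1$ and $1_R$ by $1\{q\le\bar p\}$. By the isometry, this changes $W_N^t(s)$ by a variable whose time-averaged second moment is at most $Ks\langle I/N+|p-\bar p|\rangle$. We may therefore work with the modified noise.

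The arrivals and the points of $\Pi$ after time $t$ are independent of $\mathcal F_t$. Their scaled centered counts converge to Brownian motions, with total variance parameter $(\lambda+n)\tau/L^2=1-\bar p/2$. Returns generated by points after $t$ have variance at most $n\tau s\,G(\tau s)=o(L^2)$.

There remain the points before $t$ that have $q\le\bar p$ and an unexpired mark. Their ages $\alpha_i$ form a Poisson process with intensity $n\bar p\,\bar G(\alpha)\,d\alpha$ on $[0,t]$. Given $\mathcal F_t$, their residual times are independent of each other and of the preceding terms. Point $i$ expires by time $t+\tau s$ with probability

$$\theta_i=\frac{G(\alpha_i+\tau s)-G(\alpha_i)}{\bar G(\alpha_i)} .$$

The centering of this part of the noise is $\mathbb E\sum\theta_i$, which equals $n\bar p\tau s\,(1+o(1))$ uniformly in $t\ge1/\tau$. Moreover,

$$\operatorname{Var}\sum\theta_i=\mathbb E\sum\theta_i^2\le n\int_0^\infty\frac{(G(\alpha+\tau s)-G(\alpha))^2}{\bar G(\alpha)}\,d\alpha=o(n\tau).$$

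For the last step, fix $\eta>0$. The set $\{\bar G<\eta\}$ contributes at most $n\eta\tau s$. Its complement contributes $o(n\tau)$, because $G$ is uniformly continuous.

Thus, after scaling, the conditional mean tends in probability to zero. The conditional covariances tend in probability to those of a Brownian motion with variance parameter $\bar p/2$. The summands are bounded by $1/L$, so the Lindeberg theorem completes the proof. ∎

### EC.4.2. The Lower Bound

Let $W$ now be a two-sided Brownian motion. A *stationary functional* is a process $u(t)=u_0(W(t+\cdot)-W(t))$, where $u_0$ is square integrable and depends only on negative times. Let $\mathcal G_\alpha$ be generated by the increments of $W$ after time $\alpha$. For $t\ge\alpha$, put

$$u^\alpha(t)=\mathbb E[u(t)\mid\mathcal G_\alpha],\qquad\xi^\alpha(t)=x_0+W(t)-W(\alpha)+\int_\alpha^t\iota(t-s)\,u^\alpha(s)\,ds .$$

**Lemma EC.3.** *Let $\kappa'$ be either $\liminf\mathcal R_N^*/L$ or the finite cost of some control in (5). There are $x_0\in\mathbb R$ and a stationary functional $u$ such that*

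$$\mathbb Eu(0)^2+\sup_{s\ge0}\mathbb E\,\ell(\xi^0(s))\le\kappa'.\tag{E13}$$

*Proof.* In the first case, choose policies with $\mathcal R/L\to\kappa'$ along a subsequence. They satisfy the hypothesis of Lemma EC.2, by (E7). Let $t_0$ be an independent exponential time, and put

$$x_N(s)=x(t_0+\tau s)/L,\qquad u_N(s)=U(t_0+\tau s)/w_*,\qquad W_N=W_N^{t_0}.$$

We include $t_0$ in $\mathcal F_{t_0}$.

For nonnegative functions, the upper Abel mean is at most the upper time average. Also, convexity gives $\mu ZB(p)\ge nB(\bar p+U/n)$. We can therefore choose the rate of $t_0$ so small, for each $N$, that the following hold locally uniformly in $s\ge0$.

- The conclusion of Lemma EC.2 holds at time $t_0$, in probability.
- $\mathbb E\ell(x_N(s))+\mathbb E\big[nB(\bar p+w_*u_N(0)/n)\big]/L\le\kappa'+o(1)$.
- $\mathbb Eu_N(s)^2$ is bounded, and $\mathbb Ex_N(s)-\mathbb Ex_N(0)\to0$.
- $\mathbb Eu_N(s)\to0$. This follows from (E6) and $L/w_*\to0$.
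- The laws of $t_0$ and $t_0+\tau s$ differ by $o(1)$ in total variation.

Pass to a subsequence along which $\mathbb Ex_N(0)\to x_0$ and $(u_N(0),W_N)$ converges to $(\tilde u,W)$ in finite-dimensional distributions. It suffices to arrange this at rational times, because of (E5).

By Lemma EC.2 and the last property, $W$ is a two-sided Brownian motion. Its future is independent of $\tilde u$ and its past together. Hence $u_0=\mathbb E[\tilde u\mid W]$ defines a stationary functional. By (E12) and the inequalities of Jensen and Fatou,

$$\mathbb Eu(0)^2\le\liminf\mathbb E\big[nB(\bar p+w_*u_N(0)/n)\big]/L .\tag{E14}$$

Fix $s>0$. We have $G(\tau t)/(\nu\tau)^k\to\iota(t)$ locally uniformly, and the scaled idleness term in (E3) is $O(\tau)$ in $L^1$. Therefore

$$x_N(s)=P_N+W_N(s)+\int_0^s\iota(s-t)\,u_N(t)\,dt+o_{L^1}(1),$$

with $P_N$ measurable with respect to $\mathcal F_{t_0}$. It follows that $\mathbb E|P_N|$ is bounded and $\mathbb EP_N\to x_0$.

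Let $\Upsilon$ be a cylinder function of coordinates in $[0,s]$, with values in $[-b,h]$. Choose $\eta_N\downarrow0$ so slowly that the event

$$\big|\mathbb E[\Upsilon(W_N)\mid\mathcal F_{t_0}]-\mathbb E\Upsilon(W)\big|>\eta_N$$

has vanishing probability. Let $\Upsilon_N$ equal $\mathbb E\Upsilon(W)$ on this event and $\Upsilon(W_N)$ off it. Then $\mathbb E[\Upsilon_NP_N]\to x_0\,\mathbb E\Upsilon(W)$.

The variables $W_N(s)$ and $u_N(t)$ are bounded in $L^2$. Shifting $t_0$ by $\tau t$ shows that $\mathbb E[\Upsilon_Nu_N(t)]\to\mathbb E[\Upsilon(W)u(t)]$. Since $\ell(x_N(s))\ge\Upsilon_N\,x_N(s)$, we conclude that

$$\liminf\mathbb E\ell(x_N(s))\ge\mathbb E\big[\Upsilon(W)\,\xi^0(s)\big].$$

The supremum of the right side over $\Upsilon$ is $\mathbb E\ell(\xi^0(s))$. Together with (E14), this proves (E13).

In the second case, apply the same argument to the processes $\xi$, $u$ and $W$ of (5), viewed from an exponential time of rate $\epsilon\downarrow0$. The decomposition and the independence of future noise are now exact. The fourth property holds because, by taking Laplace transforms in (5), $\mathbb Eu(t_0)=\epsilon^{k+1}(\mathbb E\xi(t_0)-\xi(0))\to0$. ∎

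The control $u^0$ is admissible in (5), and its cost is at most the left side of (E13). Hence $\kappa_k\le\liminf\mathcal R_N^*/L<\infty$.

### EC.4.3. The Upper Bound

Fix $\eta_0>0$. By Lemma EC.3, there is a pair $(x_0,u)$ that satisfies (E13) with $\kappa'\le\kappa_k+\eta_0$.

*Step 1: Kernels.* For $\eta\in(0,1]$, let $\phi$ be the gamma density with $\hat\phi(z)=(1+\eta z)^{-k-2}$, and let $\bar\Phi$ be its tail. Define $\Psi$ and $\Psi_\tau$ by

$$\hat\Psi(z)=z^k\hat\phi(z),\qquad\hat\Psi_\tau(z)=\big(1+\hat\beta(z/\tau)\big)(z+\nu\tau)^k\,\hat\phi(z).$$

We claim that $\Psi_\tau\to\Psi$ in the Sobolev space $W^{1,1}(\mathbb R)$, and hence also in $L^2$. For $0\le\epsilon\le1$,

$$(z+\epsilon)^k\hat\phi(z)=\eta^{-k}\sum_{j\ge0}\binom kj(\eta\epsilon-1)^j(1+\eta z)^{-2-j}.$$

The binomial coefficients are absolutely summable, and the gamma densities on the right are bounded in $W^{1,1}(\mathbb R)$. This proves the claim when $\beta=0$.

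For general $\beta$, note that both $\Psi$ and $\Psi'$ have integral zero. If $\varphi\in L^1$ has integral zero, then

$$\|\tau\beta(\tau\cdot)*\varphi\|_1\le\int|\varphi(s)|\,\|\beta(\cdot-\tau s)-\beta\|_1\,ds\to0 .$$

The claim follows.

*Step 2: A simpler Brownian control.* For a stationary functional $F$, define

$$\xi^F=\bar\Phi*dW+\phi*F,\qquad u^F=\Psi'*F-\Psi*dW .$$

We claim that $\eta$ and a cylinder function $F$ can be chosen so that

$$\mathbb E\ell(\xi^F(0))+\mathbb Eu^F(0)^2\le\kappa_k+2\eta_0 .\tag{E15}$$

For $\epsilon>0$, average over the starting time:

$$F(t)=\int_{-\infty}^t\epsilon e^{-\epsilon(t-\alpha)}\xi^\alpha(t)\,d\alpha,\qquad\bar u(t)=\int_{-\infty}^t\epsilon e^{-\epsilon(t-\alpha)}u^\alpha(t)\,d\alpha .$$

By Jensen's inequality and (E13), $\mathbb E\ell(F(0))+\mathbb E\bar u(0)^2\le\kappa_k+\eta_0$. Fubini's theorem gives

$$F=x_0+e^{-\epsilon\cdot}*dW+(e^{-\epsilon\cdot}\iota)*\bar u,$$

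so $F$ is square integrable.

It follows that $u^F$ is the sum of two terms. The first applies to $\bar u$ the filter $\hat\phi(z)\,(z/(z+\epsilon))^{k+1}$. Its modulus on the imaginary axis is at most one, so this term has second moment at most $\mathbb E\bar u(0)^2$. The second applies to $dW$ the filter $-\epsilon\hat\Psi(z)/(z+\epsilon)$, which tends to zero in $H^2$ as $\epsilon\downarrow0$.

Also, $\mathbb E\ell(\xi^F(0))\le\mathbb E\ell(F(0))+K\|\bar\Phi\|_2$, and $\|\bar\Phi\|_2^2\le(k+2)\eta$. Choosing first $\eta$ and then $\epsilon$ small gives (E15) with strict inequality. The left side of (E15) is continuous in $F(0)\in L^2$, and cylinder functions of negative times are dense. This proves the claim.

*Step 3: The policy.* Let $F_N(t)$ be this cylinder function evaluated at $W_N^t$. Put

$$\psi(t)=(\nu\tau)^{-k}\tau^{-1}\Psi_\tau(t/\tau).$$

By (4), $g*\psi=\tau^{-1}\phi(\cdot/\tau)$. Use the policy (E8) with

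$$\psi_2=\psi,\qquad v=L/\sqrt\tau,\qquad w_0=L\,\psi'*F_N .$$

Choose $\delta$ so small that $B(p)\le(1+\eta_0)\frac12C''(\bar p)(p-\bar p)^2$ whenever $|p-\bar p|\le\delta$.

By Step 1, $\|\psi\|_2^2\le K\tau^{-2k-1}\le KL$ and $\|\hat\psi\|_\infty^2\le K\tau^{-2k}\le Kn/L$. Also $|w_0|\le Kw_*$ and $|\psi*a|\le Kw_*\sqrt\tau$. Thus Lemma EC.1 applies for large $N$. By (E8) and (E9), up to errors that tend to zero in $\|\cdot\|_*$,

$$\frac{\xi(t)}L=\int\bar\Phi(-s)\,dW_N^t(s)+\int\phi(s)\,F_N(t-\tau s)\,ds,$$

$$\frac{w^\circ(t)}{w_*}=\int\Psi'(s)\,F_N(t-\tau s)\,ds-\int\Psi(-s)\,dW_N^t(s).$$

In particular, $\|\xi\|_*=O(L)$ and $\|w\|_*=O(w_*)$. Lemma EC.1 gives $\langle|y|\rangle\le1+KL\sqrt\tau=o(L)$. Hence the hypothesis of Lemma EC.2 holds.

Approximate $\bar\Phi$ and $\Psi$ in $L^2$ by step functions with compact support, and approximate the $ds$ integrals by finite sums. By (E5), and because the cylinder function is bounded and Lipschitz, the errors are small in $\|\cdot\|_*$, uniformly in $N$. The same approximations apply to $\xi^F$ and $u^F$.

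What remains are fixed Lipschitz functions of finitely many increments of $W_N^t$. These increments have bounded eighth moments, by (E5). Applying Lemma EC.2 at the earliest time involved, we obtain

$$\langle\ell(\xi)\rangle/L\to\mathbb E\ell(\xi^F(0)),\qquad\|w^\circ\|_*^2/w_*^2\to\mathbb Eu^F(0)^2 .$$

By Lemma 1, Lemma EC.1 and (E12),

$$\mathcal R\le\langle\ell(\xi)\rangle+K\langle|y|\rangle+(1+\eta_0)\,L\,\|w^\circ\|_*^2/w_*^2 .$$

Hence $\limsup\mathcal R/L\le(1+\eta_0)(\kappa_k+2\eta_0)$, for policies that observe only $X$. Letting $\eta_0\downarrow0$ proves that $\mathcal R_N^*/L\to\kappa_k$. Since $\mathcal R_N^*\asymp L$, the limit is positive. ∎

## EC.5. Proof of Theorem 3

We use the variational inequality of Donsker and Varadhan (1975) to compare the stationary law with its shift. Qu and Varma (2026) use such a comparison for birth–death chains, where they bound it by the control cost. Here the bound is independent of the cost.

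Let $\pi$ be the stationary law, and let $q(z,z')$ denote the transition rates. Put

$$q_{\rm out}(z)=\sum_{z'}q(z,z'),\qquad q_{\rm in}(z)=\sum_{z'}q(z',z).$$

Since $\mathbb E_\pi Y\le n/\nu$, we have $\mathbb E_\pi q_{\rm out}<\infty$.

Departures enter the state $z=(i,j)$ from $(i+1,j)$ and from $(i+1,j-1)$. Both states use the same return probability $p(i+1)$, so these two rates add up to at most $\mu\min(i+1,N)$. Therefore

$$q_{\rm in}(i,j)\le\lambda+\nu(j+1)+\mu\min(i+1,N)\le q_{\rm out}(i,j)+\mu+\nu .\tag{E16}$$

Let $F=\sqrt\pi+\epsilon$. Since $\log F$ is bounded, stationarity gives

$$\sum_{z,z'}\pi(z)\,q(z,z')\log\frac{F(z')}{F(z)}=0 .$$

Apply $\log s\le s-1$ and let $\epsilon\downarrow0$. This yields $\sum q(z,z')\sqrt{\pi(z)\pi(z')}\ge\mathbb E_\pi q_{\rm out}$. Together with (E16),

$$\sum_{z,z'}q(z,z')\Big(\sqrt{\pi(z)}-\sqrt{\pi(z')}\Big)^2\le\mathbb E_\pi[q_{\rm in}-q_{\rm out}]\le\mu+\nu .$$

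Keep only the transitions caused by new arrivals. The Cauchy–Schwarz inequality then gives

$$\sum_{i,j}|\pi(i,j)-\pi(i+1,j)|\le\theta:=2\sqrt{(\mu+\nu)/\lambda}.$$

Telescoping in $i$ shows that $\mathbb P(X=i)\le\theta$ for every $i$.

For large $N$, it follows that $\mathbb P(|X-N|\le1/(8\theta))\le1/2$, so $\mathbb E|X-N|\ge1/(16\theta)$. Lemma 1 now gives $\mathcal R\ge c\sqrt N$. If the chain is not positive recurrent, then $\langle X+Y\rangle=\infty$. Since $\mathbb EY(t)$ is bounded, the regret is then infinite. ∎
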